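# Locating More Paths than Samples: The Sharp Threshold for AFDM Sensing of Type-1 Doubly Sparse Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for compressed sensing of doubly sparse channels with affine frequency division multiplexing (AFDM) recover the path gains, and so need at least one sample per path. A radar often needs only the path positions. We determine how many samples the positions require when all active delays share one Doppler pattern (Type-1 sparsity). The setting is an $L\times L$ grid with $S=L^{2\theta+o(1)}$ Rayleigh paths, $1/2<\theta<1$, sensed at the most compressive chirp rate. Exact recovery of the delay-Doppler profile, up to the ambiguities inherent in a chirp, has a sharp threshold of order $S^{3/4}\sqrt{\log L}$ samples, whose constant we compute. In particular, the $L$ samples of a single pilot locate $L^{4/3-o(1)}$ paths. A polynomial-time spectral algorithm recovers the profile, with no ambiguity, from $O(\sqrt{LS})$ samples.

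## I. Introduction

Benzine, Bemani, Ksairi and Slock [1] showed how AFDM pilots [4] can sense a channel with about $s_{\rm d}$ active delays and $s_{\rm D}$ active Doppler shifts per delay at a sub-Nyquist rate. Their analysis, extended in [3], sets the chirp rate so that each pilot returns at least $s_{\rm d}s_{\rm D}$ samples. The theorem in [1] assumes that different delays have independent Doppler patterns. The simulations there use the Type-1 model of [2], in which all these patterns coincide. Yang et al. [5] recently designed a least-squares model-selection method for Type-1 channels and evaluated its support recovery numerically.

These methods find the paths by fitting their gains, which cannot be done with fewer samples than paths. We ask what an AFDM radar can still see in that regime. Each sample is then a sum of many paths with unknown gains, and only its variance carries information on their positions.

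Supports can be recovered from variances when many snapshots are available [6]. The closest result is that of Ramesh, Murthy and Tyagi [7], who found the order of the number of snapshots needed when each has fewer measurements than nonzero entries. If the Doppler pattern were known, our problem would resemble theirs, and their scaling law would suggest the order of our threshold. Here both patterns are unknown, and one pilot shows only a noisy version of their convolution. We must therefore prove that this convolution has no other approximate factorization. Sparse blind deconvolution guarantees such as [8] rely on random dictionaries, which the channel does not provide.

### A. Contributions

I) We find the sharp sample threshold for recovering a Type-1 profile from AFDM measurements, with a converse that holds for every estimator. It lies polynomially below the number of paths. II) We give a polynomial-time algorithm whose number of pilots is of the order of the square root of the number needed for gain estimation. III) As the main tool, we prove a robust unique factorization property for the convolution of two random sets.

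### B. Notations

Vectors are indexed by $\mathbb Z_L$ unless they are sample vectors. The all-ones vector is $\mathbf 1$, the standard basis is $(e_l)$, and $J=I-\mathbf 1\mathbf 1^T/L$. A set $C$ has indicator $\mathbf 1_C$ and centred indicator $u_C=J\mathbf 1_C$. We write
$$\|x\|_\wedge=\max_{\nu\in\mathbb Z_L}\Big|\sum_l x(l)e^{-\imath2\pi\nu l/L}\Big|.$$
For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. Logarithms are natural, and $\tilde O$ hides powers of $\log L$. The abbreviation w.h.p. means with probability tending to one as $L\to\infty$. Implied constants may depend on fixed parameters.

## II. Background: AFDM

AFDM places $N$ symbols $x_m$ on discrete chirps with parameters $(c_1,c_2)$. Take $N$ even, $c_2=0$ and $c_1=-P/(2N)$ with $P$ an integer. If the path of delay $l$ and Doppler shift $q$ has gain $\alpha_{l,q}$, the demodulated outputs are [1], [4]
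$$\tilde y_n=\sum_{(l,q)\text{ active}}\alpha_{l,q}\,e^{\imath2\pi(c_1l^2-ml/N)}x_m+\tilde w_n,\qquad m=n-q-Pl \bmod N, \tag{1}$$
where $\tilde w$ is white Gaussian noise. We use $P=1$, the most compressive choice in [1].

## III. Background: Submatrix localization

Suppose that $\mathbf 1_A\mathbf 1_B^T$ is observed in independent Gaussian noise of standard deviation $\varsigma$, with $|A|=|B|=k$ and $\sqrt L\ll k\ll L$. Exact recovery of $A$ and $B$ has its threshold at $\sqrt k/\varsigma=\sqrt{2\log L}+\sqrt{2\log k}$ [9]. Efficient methods succeed when $k\gtrsim\varsigma\sqrt L$ [10], [11].

We will show that the AFDM range-Doppler map obeys the same two laws, and we borrow from this literature the plan of approximate recovery followed by local correction. Its theorems do not apply directly: with one pilot, the $L^2$ entries of our map take only $L$ values.

## IV. System model

### A. Type-1 doubly sparse channels

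There are $L$ delays and $2Q+1=L$ Doppler bins, and both ranges are identified with $\mathbb Z_L$. Each delay belongs to a set $A$ with probability $p_{\rm d}$, and each Doppler bin belongs to a set $B$ with probability $p_{\rm D}$, all independently. The active paths form the profile $A\times B$, and their gains are independent $\mathcal{CN}(0,1)$ variables. Put
$$s_{\rm d}=p_{\rm d}L,\quad s_{\rm D}=p_{\rm D}L,\quad k=\sqrt{s_{\rm d}s_{\rm D}},\quad p=k/L,\quad\lambda=pk.$$
The smaller and the larger of $s_{\rm d},s_{\rm D}$ are $s_{\min}$ and $s_{\max}$. The mean number of paths is $S=k^2$. The receiver knows $s_{\rm d}$ and $s_{\rm D}$.

### B. AFDM signal model

Let $L$ divide $N$. Send $R$ unit pilots at the indices $\nu_rN/L$, where $\nu_1,\dots,\nu_R\in\mathbb Z_L$ are distinct. The echoes of each pilot fall in a window of $2L$ outputs. We assume that these windows are disjoint and free of data. Disjointness is automatic when $N\ge2L^2$.

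In each window, add the outputs whose offsets from the pilot agree modulo $L$. This is the spectrum folding of the sub-Nyquist receiver in [1], applied to each pilot. After absorbing the phases $e^{\imath2\pi c_1l^2}$ into the gains, (1) yields $M=RL$ samples
$$\mathbf y_j=\sum_{l\in A,\ j-l\in B}\alpha_{l,j-l}\,\mathbf a_l+\mathbf w_j\in\mathbb C^R,\qquad j\in\mathbb Z_L, \tag{2}$$
where $\mathbf a_l=(e^{-\imath2\pi\nu_rl/L})_r$ and $\mathbf w_j\sim\mathcal{CN}(0,\sigma^2I)$. Note that $\sum_l\mathbf a_l\mathbf a_l^H=LI$. Given $(A,B)$, the $\mathbf y_j$ are independent centred Gaussian vectors with covariances
$$\Sigma_j=\sigma^2I+\sum_l\mathbf 1_A(l)\mathbf 1_B(j-l)\,\mathbf a_l\mathbf a_l^H.$$
A sample contains $\lambda$ paths on average. Put $\mathrm{SNR}=\lambda/\sigma^2$ and $v=\lambda+\sigma^2$.

**Assumption 1.** The ratio $s_{\rm D}/s_{\rm d}$ and $\mathrm{SNR}\in(0,\infty]$ are fixed. Moreover $k=L^{\theta+o(1)}$ with $1/2<\theta<1$, and $R\le\lambda^{1-c}$ for some fixed $c>0$.

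The last condition says that there are polynomially fewer samples than paths.

## V. Recovery of the delay-Doppler profile using AFDM

### A. The profile recovery problem

With one pilot, the law of (2) depends only on $\mathbf 1_A*\mathbf 1_B$. No receiver can then separate, from the likelihood alone, the members of
$$\mathcal O=\{(A+s,B-s):s\in\mathbb Z_L\}\cup\{(B+s,A-s):s\in\mathbb Z_L\}.$$
The first family is the range-Doppler coupling of a chirp. We call the members of the second family *exchanged*. An estimator *succeeds* if it returns a member of $\mathcal O$. Whether several pilots remove the ambiguity depends on
$$\kappa(s)=|\mathbf a_0^H\mathbf a_s|^2/R^2\in[0,1],\qquad\kappa_*=\max_{s\ne0}\kappa(s).$$
We have $\sum_s\kappa(s)=L/R$. For uniformly random pilot positions, Hoeffding's inequality gives $\kappa_*=O(\log L/R)$ w.h.p.

### B. Algorithms for profile recovery

Both estimators use the range-Doppler map $Y$, an energy statistic of the kind used in [7], with its row and column means removed:
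$$Y_{l,q}=|\mathbf a_l^H\mathbf y_{l+q}|^2/R^2,\qquad Z=JYJ.$$
Let $W=Y-\mathbb E[Y\mid A,B]$. The formula for $\Sigma_j$ gives
$$Z=G+JWJ,\qquad G=\sum_s\kappa(s)\,u_{A+s}u_{B-s}^T. \tag{3}$$

> **Algorithm 1** (spectral profile recovery)
> 1. Compute a leading unit right singular vector $w$ of $Z$.
> 2. Set $D=\{q:|w(q)|>1/(2\sqrt{s_{\rm D}})\}$.
> 3. Repeat $\lceil\log_2L\rceil$ times: set $C=\{l:(Z\mathbf 1_D)(l)>s_{\rm D}/2\}$, then $D=\{q:(Z^T\mathbf 1_C)(q)>s_{\rm d}/2\}$.
> 4. Output $(C,D)$.

The second estimator searches among pairs of sets that look random. For real $L\times L$ matrices, define
$$\mathcal Q_j(X)=\sum_lX_{l,j-l}\,\mathbf a_l\mathbf a_l^H,$$
$$\langle X,X'\rangle_\kappa=\frac1{R^2}\sum_j\operatorname{tr}\mathcal Q_j(X)\mathcal Q_j(X')=\sum_{l+q=a+b}\kappa(l-a)X_{l,q}X'_{a,b}.$$
Let $\|\cdot\|_\kappa$ be the associated seminorm, and put $\zeta=p^{1/20}$.

**Definition 1** (regular pairs). A pair of sets $(C,D)$ is *regular* if

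- (R1) each of $\big||C|-s_{\rm d}\big|$, $\big||D|-s_{\rm D}\big|$, $\|u_C\|_\wedge$ and $\|u_D\|_\wedge$ is at most $\sqrt k\log L$;
- (R2) $\|u_Cu_D^T\|_\kappa^2\le(1+\zeta)k^2$;
- (R3) $\max_j\|\mathcal Q_j(u_Cu_D^T)\|\le\lambda/\log L$.

Condition (R1) is a spectral flatness constraint, as in [8]. Put $\mu^*=\sqrt{2\log L}+\sqrt{2\log k}$ and $\tau=\sqrt{2\log L}/\mu^*$. The *scan estimator* returns a regular pair that maximizes
$$\Phi(C,D)=\mathbf 1_C^TZ\mathbf 1_D-\tau|C||D|.$$

### C. Analyzing profile recovery

**Lemma 1** (typical profiles). *Under Assumption 1, the following hold w.h.p., uniformly in $s$ and $j$.*

- (a) *$(A,B)$ is regular.*
- (b) *Any two of the $2L$ translates of $A$ and $B$ share $O(pk)$ points.*
- (c) *$\|\Sigma_j-vI\|=o(v)$.*
- (d) *All entries of $G\mathbf 1_{B-s}-\kappa(s)s_{\rm D}\mathbf 1_{A+s}$ and of $G^T\mathbf 1_{A+s}-\kappa(s)s_{\rm d}\mathbf 1_{B-s}$ are $\tilde O(\sqrt p\,k)$.*
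- (e) *$\mathbf 1_{B+s}^TG\mathbf 1_{A-s}\le k^2/R+o(k^2)$.*

*Proof.* See Appendix A. ∎

**Lemma 2** (robust unique factorization). *Under Assumption 1, w.h.p. every pair $(C,D)$ satisfying (R1) obeys*
$$\frac{\mathbf 1_C^TG\mathbf 1_D}{k^2}\le\max_{(A',B')\in\mathcal O}\frac12\left(\frac{|C\cap A'|}{s_{\rm d}}+\frac{|D\cap B'|}{s_{\rm D}}\right)+\tilde O(\zeta).$$

For one pilot, the numerator on the left is $\langle u_C*u_D,u_A*u_B\rangle$. Thus flat sets can imitate the convolution of $A$ and $B$ only by overlapping their translates. The lemma allows $C$ and $D$ to depend on $A$ and $B$.

*Proof.* See Appendix B. ∎

**Theorem 1** (sharp threshold). *Let Assumption 1 hold, fix $\epsilon\in(0,1)$, and put*
$$M^*=\left(1+\frac1{\mathrm{SNR}}\right)\frac{s_{\rm d}s_{\rm D}}{\sqrt{s_{\min}}}\left(\sqrt{2\log L}+\sqrt{2\log k}\right).$$
*For every choice of the pilot positions in (2):*

1. *If $M\ge(1+\epsilon)M^*$, the scan estimator succeeds w.h.p. If also $\kappa_*$ is bounded away from $1$, it returns $(A,B)$ itself w.h.p.*
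2. *If $M\le(1-\epsilon)M^*$, every estimator succeeds with probability $o(1)$, even if it is told $B$ (when $s_{\rm D}\le s_{\rm d}$) or $A$ (otherwise).*

*Proof.* Part 1 is proved in Appendix C and part 2 in Appendix D. ∎

**Theorem 2** (polynomial-time recovery). *Under Assumption 1, there is a constant $c_0$, depending only on $s_{\rm D}/s_{\rm d}$, such that Algorithm 1 returns $(A,B)$ w.h.p. whenever $\kappa_*\le\log^{-3}L$ and*
$$M\ge c_0\left(1+\frac1{\mathrm{SNR}}\right)\sqrt{L\,s_{\rm d}s_{\rm D}}.$$

This requires only $R=O(\sqrt\lambda)$ pilots, and random positions then satisfy the condition on $\kappa_*$ w.h.p.

*Proof.* See Appendix E. ∎

In both theorems the gains remain essentially unknown. Even given the profile, $M$ linear samples leave a total mean squared error of at least $|A||B|-M=(1-o(1))S$. The shared Doppler pattern is also essential. With independent patterns, the profile has entropy of order $S\log L$, while the samples carry at most $M\log(1+\mathrm{SNR})$ nats.

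## VI. Application to sub-Nyquist radar

For a frame of duration $T_{\rm f}$, one de-chirping branch sampled at rate $L/T_{\rm f}$ produces (2) with $R=1$.

**Corollary 1** (one chirp). *Under Assumption 1, let $R=1$ and $s_{\rm d}=s_{\rm D}=k$, and put*
$$k^*=\left(\frac{3}{10+4\sqrt6}\cdot\frac{L^2}{(1+1/\mathrm{SNR})^2\log L}\right)^{1/3}.$$
*The scan estimator succeeds w.h.p. if $k\le(1-\epsilon)k^*$. Every estimator fails w.h.p. if $k\ge(1+\epsilon)k^*$.*

*Proof.* The threshold $M^*$ increases with $k$. For $k\asymp k^*$ we have $\log k\sim\frac23\log L$, so $M^*\sim(k/k^*)^{3/2}L$. Apply Theorem 1. ∎

Table I compares the sample counts. The total sampling rate is $M/T_{\rm f}$.

**Table I.** Order of the number of AFDM samples

| Task | General $S$ | $S=L^{4/3}$ |
|---|---|---|
| Gains, by any method | at least $S$ | $L^{4/3}$ |
| Profile, by Algorithm 1 | $\sqrt{LS}$ | $L^{7/6}$ |
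| Profile up to $\mathcal O$, optimal | $\max(L,\,S^{3/4}\sqrt{\log L})$ | $L\sqrt{\log L}$ |

The converse concerns the measurements (2), and other waveforms can do better. Without noise, an impulse reveals $A$ and a tone reveals $B$ from $2L$ samples in total. For $\theta>2/3$, Theorem 1 therefore shows that (2) needs polynomially more samples than this pair of probes.

## VII. Conclusions

An AFDM receiver can locate every path of a Type-1 channel from far fewer samples than paths, and the number it needs has a sharp threshold. Our results are asymptotic and assume a square grid, on-grid paths, $P=1$ and comparable sparsity levels. The estimator that attains the threshold is exhaustive. We have not determined whether a polynomial-time method can close the gap between the last two rows of Table I.

## Appendix A: Proof of Lemma 1

Standard scalar concentration, symmetrization, contraction and chaining inequalities are taken from [13], and the matrix Bernstein and Hoeffding inequalities from [12]. Put $f_A=\mathbf 1_A-p_{\rm d}\mathbf 1$, $f_B=\mathbf 1_B-p_{\rm D}\mathbf 1$ and
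$$\Gamma(x,y;f,g)=\langle xy^T,fg^T\rangle_\kappa=\sum_s\kappa(s)\langle x,f(\cdot-s)\rangle\langle y,g(\cdot+s)\rangle.$$
We use four facts throughout.

**(F1)** The operator $J$ can be moved between the first and third arguments of $\Gamma$, and between the second and fourth. Hence $x^TGy=\Gamma(x,y;u_A,u_B)=\Gamma(Jx,Jy;f_A,f_B)$.

**(F2)** $|\Gamma|$ is at most the product of the $\|\cdot\|_\wedge$ norms of any two arguments and the Euclidean norms of the other two. Indeed, $\kappa$ is an average of characters $\chi$, so $\Gamma$ is an average of the inner products $\langle(\chi x)*y,(\chi f)*g\rangle$. Parseval's identity and Cauchy–Schwarz bound each of them.

**(F3)** $\|\mathcal Q_j(X)\|\le\min\{L\max_{l,q}|X_{l,q}|,\ R\sum_l|X_{l,j-l}|\}$.

**(F4)** Replacing $\mathbf y_j$ by the entrywise product of $\mathbf a_j$ and $\overline{\mathbf y_j}$ exchanges the roles of $A$ and $B$ in (2) and transposes $Y$.

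*Condition (R1) and part (b).* Bernstein's inequality gives (R1). Each intersection size in (b) has mean $O(pk)$ and splits into at most three sums of independent Bernoulli variables. Since $pk$ grows polynomially, Chernoff's bound gives (b).

*Part (c) and condition (R3).* Both $\Sigma_j-vI$ and $\mathcal Q_j(f_Af_B^T)$ are sums over $l$ of independent centred matrices of norm at most $R$, with variance parameter at most $\lambda R$. By matrix Bernstein, their norms are $\tilde O(\sqrt{\lambda R})=o(\lambda/\log L)$.

The matrix $u_Au_B^T-f_Af_B^T$ has entries $\tilde O(\sqrt k/L)$, and its absolute sum along each anti-diagonal is $\tilde O(k^{3/2}/L)$. The geometric mean of the two bounds in (F3) is again $\tilde O(\sqrt{\lambda R})$. This proves (c) and (R3).

*Part (d) and condition (R2).* Write
$$(G\mathbf 1_{B-s})(l)=\sum_{s'}b_{s'}u_A(l-s'),\qquad b_{s'}=\kappa(s')\langle u_{B-s'},u_{B-s}\rangle.$$
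The term $s'=s$ equals $\kappa(s)s_{\rm D}\mathbf 1_{A+s}(l)+\tilde O(\sqrt k+pk)$. The other coefficients are $O(pk)$ by (b), and their Euclidean norm is at most $\|u_B\|_\wedge\|u_B\|_2=\tilde O(k)$. Condition on $B$ and use $u_A=Jf_A$. Bernstein's inequality bounds their total contribution by $\tilde O(\sqrt p\,k)$. With (F4), this proves (d). Summing over $l\in A$ at $s=0$ gives
$$\|u_Au_B^T\|_\kappa^2=\mathbf 1_A^TG\mathbf 1_B=(1+\tilde O(\sqrt p))k^2, \tag{4}$$
which implies (R2).

*Part (e).* We have $\mathbf 1_{B+s}^TG\mathbf 1_{A-s}=F^2$, where
$$F^2=\sum_{s'}\kappa(s')\langle f_B,u_{A+s'-s}\rangle^2.$$
Given $A$, the function $F\ge0$ is convex and $\|u_A\|_\wedge$-Lipschitz in $\mathbf 1_B$, and $\mathbb EF^2\le p_{\rm D}|A|L/R$. Convex concentration gives $F\le(1+o(1))k/\sqrt R+\tilde O(\sqrt k)$ for all $s$ w.h.p. ∎

## Appendix B: Proof of Lemma 2

The proof replaces $C$ by a small subsample, over which a union bound is affordable. It then uses the randomness of $B$ and of $A$ in turn, through the following lemma. Let $\mathcal Y$ be the deterministic family of vectors $u_D$ with $D$ as in (R1). Its members satisfy $\|y\|_\infty\le1$, $\|y\|_1=O(k)$ and $\|y\|_\wedge=\tilde O(\sqrt k)$.

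**Lemma 3.** *Let $U$ be $A$ or $B$. Let $K$ be a fixed real matrix with entries bounded in modulus by $h$, squared row norms at most $h^2/p$, and $\|K^Ty\|_2^2\le V$ on $\mathcal Y$. Let $\vartheta,z>0$. With probability at least $1-e^{-z}$, each $y\in\mathcal Y$ admits a set $U_0\subset U$ such that $|U_0|\le V/\vartheta^2$, $\ y^TK\mathbf 1_{U_0}\le V/\vartheta$, and*
$$y^TKf_U\le y^TK\mathbf 1_{U_0}+O\big(hk\log L+\sqrt{pVz}+\vartheta z+pV/\vartheta\big).$$

*Proof.* Put $\phi=K^Ty$, let $\phi^{\rm c}$ be $\phi$ clipped entrywise to $[-\vartheta,\vartheta]$, and let $U_0=\{i\in U:\phi(i)>\vartheta\}$. The bound $\|\phi\|_2^2\le V$ gives the first two claims, and also
$$\langle\phi-\phi^{\rm c},f_U\rangle\le y^TK\mathbf 1_{U_0}+O(pV/\vartheta).$$

It remains to bound $\Psi=\max_y|\langle\phi^{\rm c},f_U\rangle|$. Let $\xi$ be a vector of independent random signs, and let $\xi_U$ be its restriction to $U$. Symmetrization, contraction and Bernstein's inequality give
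$$\mathbb E\Psi\le4\,\mathbb E\max_y|y^TK\xi_U|\le O(k)\,\mathbb E\|K\xi_U\|_\infty=O(hk\log L).$$
We now use Talagrand's inequality [14]. For a supremum $\Psi$ of absolute sums of independent centred terms, each bounded by $\vartheta$ and with total variance at most $V'$, it states that $\Psi\le2\mathbb E\Psi+O(\sqrt{V'z}+\vartheta z)$ with probability at least $1-e^{-z}$. Here $V'=O(pV)$. ∎

**Setup.** Put $\gamma=\zeta^8$, $t=\gamma k$ and $d=\zeta^5k$. Let $\mathcal T$ be the family of sets $T$ with $|T|\le2\gamma s_{\rm d}$ and $\|u_T\|_\wedge\le\sqrt t\log L$. Then $\log|\mathcal T|=\tilde O(t)$.

Call $(A',B')\in\mathcal O$ *heavy* for $T$ if $|T\cap A'|>\zeta t$. By Lemma 1(b), any set $E$ and any $m$ of the translates, say $A'_1,\dots,A'_m$, satisfy
$$\sum_i|E\cap A_i'|\le|E|+O(m^2pk). \tag{5}$$
Take $E=T$ and $m$ a large constant multiple of $1/\zeta$. Since $pk/\zeta^2=o(t)$, there are only $O(1/\zeta)$ heavy pairs, and $\sum_{\rm heavy}|T\cap A'|=O(t)$.

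**Step 1: the randomness of $B$.** Condition on a set $A$ that satisfies its own parts of (R1) and Lemma 1(b). For $T\in\mathcal T$, define
$$K_{q,b}=\Gamma(u_T,e_q;f_A,e_b)=\kappa(s)\langle u_T,\mathbf 1_{A+s}\rangle,\qquad s=b-q.$$
For $y=u_D$, (F1) gives $\mathbf 1_T^TG\mathbf 1_D=y^TKf_B$. The entries on diagonal $s$ have modulus at most $|T\cap(A+s)|+O(pt)$.

Obtain $K'$ from $K$ by deleting the diagonals for which $(A+s,B-s)$ is heavy. The absolute row and column sums of $K-K'$ are $O(t)$, so $\|K-K'\|=O(t)$. By (F1) and (F2), the squared row norms of $K$ are $\tilde O(tk)$, and $\|K^Ty\|_2^2=\tilde O(tk^2)$.

Lemma 3 therefore applies to $K'$ with
$$h=2\zeta t,\qquad V=\tilde O(tk^2),\qquad\vartheta=\zeta k,\qquad z=\log|\mathcal T|+\log L.$$
Its error term is $\tilde O(\zeta tk)$, and it yields a set $B_0\subset B$ of size $\tilde O(t/\zeta^2)\le d$. Replacing $y^TK'\mathbf 1_{B_0}$ by $y^TK\mathbf 1_{B_0}$ costs $O(td)$. On each deleted diagonal we use
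$$\sum_q|y(q)f_B(q+s)|\le|D\cap(B-s)|+O(pk).$$
Hence w.h.p., for all $T$ and $D$, some $B_0\subset B$ with $|B_0|\le d$ satisfies
$$\mathbf 1_T^TG\mathbf 1_D\le\sum_{\substack{\text{heavy, not}\\\text{exchanged}}}|T\cap A'||D\cap B'|+\Gamma(u_T,y;f_A,\mathbf 1_{B_0})+\tilde O(\zeta tk). \tag{6}$$

**Step 2: the randomness of $A$.** Condition instead on a set $B$ that satisfies its own parts of (R1) and Lemma 1(b). For every $T\in\mathcal T$ and every $B_0\subset B$ with $|B_0|\le d$, define
$$\tilde K_{q,a}=\Gamma(u_T,e_q;e_a,\mathbf 1_{B_0})=\sum_{l\in B_0+s}\kappa(l-a)u_T(l),\qquad s=a-q.$$
The middle term of (6) is $y^T\tilde Kf_A$. The entries on diagonal $s$ have modulus at most $|T\cap(B+s)|+O(pt)$.

Delete the diagonals for which $(B+s,A-s)$ is heavy. As before, they form a matrix of norm $O(t)$. By (F2), the squared row norms of $\tilde K$ are $\tilde O(td)$, and $\|\tilde K^Ty\|_2^2=\tilde O(tkd)$. Apply Lemma 3 to the remaining matrix with
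$$h=2\zeta t,\qquad V=\tilde O(tkd),\qquad\vartheta=\zeta^4k,\qquad z=\tilde O(d),$$
where $z$ is large enough for a union bound over all $(T,B_0)$. The error term is again $\tilde O(\zeta tk)$. This time the exceptional set is also negligible, since it contributes at most $V/\vartheta=\tilde O(\zeta tk)$.

Bounding the deleted diagonals as in Step 1 and substituting in (6), we obtain w.h.p., for all $T$ and $D$,
$$\mathbf 1_T^TG\mathbf 1_D\le\sum_{\rm heavy}|T\cap A'||D\cap B'|+\tilde O(\zeta tk). \tag{7}$$

**Step 3: subsampling.** Fix $(A,B)$ satisfying (7) and Lemma 1, and fix $(C,D)$ satisfying (R1). By (F2),
$$\|G\|=\tilde O(k). \tag{8}$$
Form $T$ by keeping each point of $C$ independently with probability $\gamma$. By Bernstein's inequality, w.h.p. $T\in\mathcal T$ and $|T\cap A'|\le\gamma|C\cap A'|+\tilde O(\sqrt k)$ for all translates $A'$. By Chebyshev's inequality and (8), w.h.p.
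$$\mathbf 1_T^TG\mathbf 1_D\ge\gamma\,\mathbf 1_C^TG\mathbf 1_D-\tilde O(k^{3/2}).$$

Choose such a $T$ and divide (7) by $\gamma k^2$. For the $i$-th heavy pair, put $x_i=|C\cap A_i'|/s_{\rm d}$ and $y_i=|D\cap B'_i|/s_{\rm D}$. Since $k^{-1/2}\le\sqrt p=\zeta^{10}$, we get
$$\mathbf 1_C^TG\mathbf 1_D/k^2\le\sum_ix_iy_i+\tilde O(\zeta).$$
By (5), both $\sum_ix_i$ and $\sum_iy_i$ are at most $1+O(\zeta)$. Therefore
$$\sum_ix_iy_i\le\max_i\sqrt{x_iy_i}\,\sum_i\sqrt{x_iy_i}\le(1+O(\zeta))\max_i\frac{x_i+y_i}2.\qquad∎$$

## Appendix C: Proof of Theorem 1, part 1

Put $\mu=R\sqrt{s_{\min}}/v$, so that $M/M^*=\mu/\mu^*$. Here $\mu\ge(1+\epsilon)\mu^*$. In particular $\mu^2\ge5.8\log L$, because $k\ge\sqrt L$.

We first record a noise bound. Condition on a profile satisfying Lemma 1. For a fixed real matrix $X$, we have $\langle X,Y\rangle=R^{-2}\sum_j\mathbf y_j^H\mathcal Q_j(X)\mathbf y_j$. This is a weighted sum of independent unit exponential variables, whose weights are the eigenvalues of the matrices $R^{-2}\Sigma_j^{1/2}\mathcal Q_j(X)\Sigma_j^{1/2}$. By Bernstein's inequality and Lemma 1(c), with probability at least $1-2e^{-z}$,
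$$|\langle X,W\rangle|\le(1+o(1))\frac{\sqrt{s_{\min}}}{\mu}\Big(\sqrt{2z}\,\|X\|_\kappa+\frac zR\max_j\|\mathcal Q_j(X)\|\Big). \tag{9}$$

**Step 1: approximate recovery.** Assume also the conclusion of Lemma 2. Define the *deficit* of a regular pair as $\delta=1-\mathbf 1_C^TG\mathbf 1_D/k^2$.

Let $\delta_0\ge\sqrt\zeta$. By Lemma 2, a regular pair with deficit at most $\delta_0$ satisfies
$$|C\setminus A'|+|D\setminus B'|\le m=(2+o(1))\delta_0s_{\max} \tag{10}$$
for some $(A',B')\in\mathcal O$. By (R1), the same bound holds for $|A'\setminus C|+|B'\setminus D|$. Counting the added and removed points, the logarithm of the number of such pairs is at most
$$m\big(\log(L/m)+\log(k/m)+O(1)\big)\le1.1\,\delta_0s_{\max}\log L. \tag{11}$$
Here we used $\log(1/p)+\log(1/\zeta)\le0.525\log L$. Only $\delta_0\le3$ is needed, by (R2) and Cauchy–Schwarz.

Take a regular pair with deficit $\delta\ge\sqrt\zeta$, and let $X=u_Cu_D^T-u_Au_B^T$. Regularity gives $\|X\|_\kappa^2\le2(\delta+\zeta)k^2$ and $\|\mathcal Q_j(X)\|\le2v/\log L$. With $z=1.3\,\delta s_{\max}\log L$, (9) gives
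$$|\langle X,W\rangle|\le\big(\sqrt{5.2/5.8}+o(1)\big)\delta k^2\le0.95\,\delta k^2.$$
List these pairs by increasing deficit. By (11), the failure probability for the $i$-th is at most $2i^{-12/11}e^{-0.1\sqrt\zeta k\log L}$, and these probabilities sum to $o(1)$. Using (4), w.h.p. all these pairs satisfy
$$\Phi(C,D)-\Phi(A,B)\le-0.05\,\delta k^2+O(\zeta k^2)<0.$$

Thus any maximizer $(C,D)$ has deficit below $\sqrt\zeta$. By (10), it differs from some $(A',B')\in\mathcal O$ in $O(\sqrt\zeta k)$ points. By (8), $\mathbf 1_{A'}^TG\mathbf 1_{B'}\ge(1-o(1))k^2$.

If $R\ge2$, Lemma 1(e) shows that $(A',B')$ is not exchanged. If $R=1$ and it is exchanged, comparing sizes gives $s_{\rm d}=s_{\rm D}$. Then $(D,C)$ is also a maximizer, and we consider it instead. So we may assume that $(A',B')=(A+s,B-s)$. Lemma 1(d) gives $\kappa(s)\ge1-\eta_L$ for a deterministic sequence $\eta_L\to0$.

**Step 2: margins.** Put $X_{l,s}=(Je_{l+s})u_{B-s}^T$. By (3) and Lemma 1(d),
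$$(Z\mathbf 1_{B-s})(l+s)=\kappa(s)s_{\rm D}\mathbf 1_A(l)+\langle X_{l,s},W\rangle+o(k). \tag{12}$$
Directly from the definition,
$$\langle e_{l+s}u_{B-s}^T,\,e_lu_B^T\rangle_\kappa=\kappa(s)\|u_B\|_2^2.$$
By (F2), $\|L^{-1}\mathbf 1u_{B-s}^T\|_\kappa=o(1)$. Hence $\|X_{l,0}\|_\kappa\le(1+o(1))\sqrt{s_{\rm D}}$, and $\|X_{l,s}-X_{l,0}\|_\kappa=o(\sqrt k)$ whenever $\kappa(s)\ge1-\eta_L$. By (F3), $\|\mathcal Q_j(X_{l,s})\|\le2R$.

Three applications of (9), each with a union bound, give the following w.h.p.

- With $z=3\log L$: $\langle X_{l,s}-X_{l,0},W\rangle=o(k)$ for all $l$ and all such $s$.
- With $z=\log L+\sqrt{\log L}$: $|\langle X_{l,0},W\rangle|\le(1+o(1))\tau s_{\rm D}/(1+\epsilon)$ for all $l$.
- With $z=\log k+\sqrt{\log L}$: $|\langle X_{l,0},W\rangle|\le(1+o(1))(1-\tau)s_{\rm D}/(1+\epsilon)$ for all $l\in A$.

So, for some constant $c'>0$, the vector $Z\mathbf 1_{B'}-\tau|B|\mathbf 1$ is at least $c'k$ on $A'$ and at most $-c'k$ outside $A'$. By (F4), the same holds for $Z^T\mathbf 1_{A'}-\tau|A|\mathbf 1$ and $B'$.

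**Step 3: interaction between errors.** Let $\mathcal S_d$ be the set of vectors in $\{0,\pm1\}^L$ with at most $d$ nonzero entries. The next bound follows the Maurey–Dudley method of [15].

**Lemma 4.** *Let $\mathcal B:\mathbb R^L\times\mathbb R^L\to\mathbb R^L$ be bilinear, and suppose that all the maps $\mathcal B(e_l,\cdot)$ and $\mathcal B(\cdot,e_q)$ have norm at most $\omega$. If $\xi$ has independent centred entries in $[-1,1]$, then*
$$\mathbb E\max_{x,y\in\mathcal S_d}|\langle\xi,\mathcal B(x,y)\rangle|=O(\omega d^{3/2}\log^2L).$$

*Proof.* Each $x\in\mathcal S_d$ is the mean of a random vector with values in $\{0,\pm de_l\}$. By matrix Hoeffding, some average $\tilde x$ of $m$ such vectors satisfies $\|\mathcal B(x-\tilde x,\cdot)\|=O(\omega d\sqrt{\log L/m})$. Approximate $y$ in the same way, and group the pairs $(x,y)$ by their approximants. There are at most $(2L+1)^{2m}$ groups. Within a group,
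$$\|\mathcal B(x,y)-\mathcal B(x',y')\|_2\le\|\mathcal B(x-x',y)\|_2+\|\mathcal B(x',y-y')\|_2=O\big(\omega d^{3/2}\sqrt{\log L/m}\big).$$
The set $\mathcal B(\mathcal S_d,\mathcal S_d)$ contains $0$ and has radius at most $\omega d^{3/2}$. At any smaller scale $\rho$, the square root of its metric entropy is therefore $O(\omega d^{3/2}\log L/\rho)$. For $\rho\le\omega$, use instead the bound $O(\sqrt{d\log L})$ given by its cardinality. Dudley's integral completes the proof. ∎

For $G$, condition on $A$ and take $\xi=f_B$ and $\mathcal B(x,y)_b=\Gamma(x,Jy;u_A,e_b)$. By (F2), $\omega=\tilde O(\sqrt k)$.

For $JWJ$, symmetrize over the independent vectors $\mathbf y_j$ and take
$$\mathcal B(x,y)_j=\sum_l(Jx)(l)\,(Jy)(j-l)\,Y_{l,j-l}.$$
Now $\omega=2\max_{l,q}Y_{l,q}$. Each $Y_{l,q}$ is exponential with mean $(1+o(1))v/R\le\sqrt k$, so $\mathbb E\omega=\tilde O(\sqrt k)$.

Markov's inequality over dyadic values of $d$ shows that w.h.p.
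$$|x^TZy|=\tilde O(\sqrt k\,d^{3/2})\quad\text{for all }d\text{ and all }x,y\in\mathcal S_d. \tag{13}$$

**Step 4: exact recovery.** Let $x=\mathbf 1_C-\mathbf 1_{A'}$ and $y=\mathbf 1_D-\mathbf 1_{B'}$ have $d=O(\sqrt\zeta k)$ nonzero entries in total. Expanding $\Phi$ and using Step 2 and (13) gives
$$\begin{aligned}\Phi(C,D)-\Phi(A',B')&=x^T(Z\mathbf 1_{B'}-\tau|B|\mathbf 1)+y^T(Z^T\mathbf 1_{A'}-\tau|A|\mathbf 1)\\&\qquad+x^TZy-\tau(\mathbf 1^Tx)(\mathbf 1^Ty)\\&\le-c'kd+\tilde O(\sqrt k\,d^{3/2})+d^2.\end{aligned}$$
This is negative unless $d=0$. The pair $(A',B')$ is regular, because the shift preserves (R1) and conjugates every $\mathcal Q_j$ by a diagonal unitary matrix. Maximality therefore forces $(C,D)=(A',B')$.

Finally, if $\kappa_*$ is bounded away from $1$, then $R\ge2$, and $\kappa(s)\ge1-\eta_L$ forces $s=0$. ∎

## Appendix D: Proof of Theorem 1, part 2

By (F4), assume $s_{\rm D}\le s_{\rm d}$, so that $\mu=R\sqrt{s_{\rm D}}/v\le(1-\epsilon)\mu^*$. Reveal $B$. Any member of $\mathcal O$ determines $\mathcal O$, and by Lemma 1(b) only $(A,B)$ has second component $B$. Success thus implies recovery of $A$, for which the maximum a posteriori rule is optimal.

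Replacing some $a\in A$ by some $l\notin A$ preserves the prior probability. It suffices to show that w.h.p. one such replacement strictly increases the likelihood. Fix a profile satisfying Lemma 1, and define
$$\Xi_l=\frac1{Rv\sqrt{s_{\rm D}}}\sum_{j\in l+B}\big(|\mathbf a_l^H\mathbf y_j|^2-\mathbb E|\mathbf a_l^H\mathbf y_j|^2\big).$$
By Lemma 1(b) and (c), these variables have variances $1+o(1)$ and pairwise covariances $O(p)$.

We use [16, Prop. 2.1]. Let $X_1,\dots,X_L\in\mathbb R^L$ be independent and centred. Suppose that, for every coordinate $l$,

- $L^{-1}\sum_j\mathbb EX_{jl}^2$ is bounded below by a positive constant;
- $L^{-1}\sum_j\mathbb E|X_{jl}|^{2+i}\le\beta^i$ for $i=1,2$;
- $\mathbb Ee^{|X_{jl}|/\beta}\le2$ for all $j$.

Then $L^{-1/2}\sum_jX_j$ and the centred Gaussian vector with the same covariance assign every box the same probability, up to $O((\beta^2\log^7L/L)^{1/6})$.

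The vector $\Xi$ has this form with $\beta=O(\sqrt{L/k})$, so the error is $o(1)$. For its Gaussian counterpart, the Sudakov–Fernique inequality and Gaussian concentration show that the maximum of $m\to\infty$ given coordinates is at least $(1-o(1))\sqrt{2\log m}$ w.h.p. Therefore, w.h.p.,
$$\max_{l\notin A}\Xi_l-\min_{a\in A}\Xi_a\ge(1-o(1))\mu^*. \tag{14}$$

Replacing $a$ by $l$ changes $\Sigma_j$ to $\Sigma_j+\Delta_j$, where
$$\Delta_j=\mathbf 1_B(j-l)\,\mathbf a_l\mathbf a_l^H-\mathbf 1_B(j-a)\,\mathbf a_a\mathbf a_a^H.$$
We have $\|\Delta_j\|\le R=o(v)$ and $\sum_j\|\Delta_j\|_F^2\le2|B|R^2$. The mean of the log-likelihood ratio $\Lambda_{a,l}$ is minus a Gaussian relative entropy. By Lemma 1(c) and $x-\log(1+x)\sim x^2/2$,
$$\mathbb E\Lambda_{a,l}=-(1+o(1))\sum_j\frac{\|\Delta_j\|_F^2}{2v^2}\ge-(1+o(1))\mu^2.$$

The random part of $\Lambda_{a,l}$ is the centred version of $\sum_j\mathbf y_j^HH_j\mathbf y_j$, where
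$$H_j=\Sigma_j^{-1}\Delta_j(\Sigma_j+\Delta_j)^{-1}=\Delta_j/v^2+E_j,\qquad\|E_j\|_F=o(\|\Delta_j\|_F/v^2).$$
The terms $\Delta_j/v^2$ contribute exactly $\mu(\Xi_l-\Xi_a)$. By the Bernstein bound used for (9), with $z=3\log L$, the terms $E_j$ contribute $o(\mu\sqrt{\log L})$ for all $(a,l)$ w.h.p. Together with (14), this gives
$$\max_{a,l}\Lambda_{a,l}\ge\mu\big[(1-o(1))\mu^*-(1+o(1))\mu\big]>0.\qquad∎$$

## Appendix E: Proof of Theorem 2

Fix a profile satisfying Lemma 1. We first show that $Z$ is close to $\mathbf 1_A\mathbf 1_B^T$ in operator norm.

By (3), $G-u_Au_B^T$ is a product of three matrices. The outer two consist of the translates of $u_A$ and of $u_B$, and the middle one is diagonal with entries at most $\kappa_*$. Thus
$$\|G-u_Au_B^T\|\le\kappa_*\|u_A\|_\wedge\|u_B\|_\wedge=o(k).$$
Also $\|u_Au_B^T-\mathbf 1_A\mathbf 1_B^T\|=O(\sqrt p\,k)$.

For the noise we use the following consequence of [17, Sec. 2.3.2]. Let $X$ be a sum of independent centred real $L\times L$ matrices, with $\|\mathbb EXX^T\|$ and $\|\mathbb EX^TX\|$ at most $\rho^2$. Suppose that, for some fixed $c''>0$, every summand has norm at most $L^{-c''}\rho$ and the covariance matrix of the entries of $X$ has norm at most $L^{-c''}\rho^2$. Then $\|X\|\le(2+o(1))\rho$ w.h.p.

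The matrix $W$ is the sum of its $L$ independent anti-diagonals. The matrices $\mathbb EWW^T$ and $\mathbb EW^TW$ are diagonal, and we may take $\rho^2=(1+o(1))Lv^2/R^2$. For any real $X$,
$$\operatorname{Var}\langle X,W\rangle\le(1+o(1))\frac{v^2}{R^2}\|X\|_\kappa^2\le(1+o(1))\frac{\rho^2}R\|X\|_F^2,$$
since $\sum_s\kappa(s)=L/R$. Here $R\ge c_0\sqrt\lambda$ grows polynomially, so the covariance condition holds.

To bound the summands, set to zero any anti-diagonal with an entry of modulus above $v\log^2L/R$, and recentre. Such an entry occurs with probability $e^{-\Omega(\log^2L)}$. The modification therefore changes $W$ by $o(\rho)$ w.h.p., and it does not increase the variance parameters. The summands now have norm $\tilde O(\rho/\sqrt L)$. Hence w.h.p.
$$\|W\|\le(2+o(1))\sqrt L\,v/R\le(2+o(1))k/c_0.$$
We conclude that $Z=\mathbf 1_A\mathbf 1_B^T+E$ with $\|E\|\le\eta k$, where $\eta=3/c_0$.

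By the standard perturbation bound for singular vectors, $w$ is within $O(\eta)$ of $\pm\mathbf 1_B/\sqrt{|B|}$. Line 2 of Algorithm 1 thus makes $O(\eta^2k)$ errors, which is at most $s_{\min}/8$ when $c_0$ is large.

In the present regime $\mu=\Omega(p^{-1/2})$. So (9) with $z=2\log L$ and (12) with $s=0$ give $\|Z\mathbf 1_B-s_{\rm D}\mathbf 1_A\|_\infty=o(k)$ w.h.p. Suppose that $y=\mathbf 1_D-\mathbf 1_B$ has $d\le s_{\min}/8$ nonzero entries. Then
$$Z\mathbf 1_D=Z\mathbf 1_B+\langle\mathbf 1_B,y\rangle\mathbf 1_A+Ey,$$
so a delay $l$ can be misclassified only if $|(Ey)(l)|\ge s_{\rm D}/4$. There are at most $16\eta^2k^2d/s_{\rm D}^2\le d/2$ such delays when $c_0$ is large.

By (F4), the Doppler update also halves the number of errors. These bounds hold simultaneously for all current sets, so no errors remain after $\lceil\log_2L\rceil$ rounds. ∎
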